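\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\lR}{\lambda_{\mathrm{RLCT}}}
\newcommand{\lF}{\lambda_{\mathrm{FC}}}

\begin{document}

\title{Bayesian Free Energy of Deep Analytic Neural Networks\\ below the Real Log Canonical Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many neural networks in present use have real analytic activation functions, such as GELU and SiLU. According to singular learning theory, the coefficient of $\log n$ in the Bayesian free energy of an analytic model is its real log canonical threshold (RLCT). That theorem assumes a compact parameter set, whereas the usual prior of a neural network is Gaussian.

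We prove that under a Gaussian prior this coefficient is not the RLCT. For residual networks and transformers with GELU feed-forward blocks, and for almost every data-generating network, it is exactly half the dimension of the data-generating family, however many redundant units the model has. The RLCT is strictly larger whenever these units increase the dimension of the model. For wide residual networks the next term has exact order $\sqrt{\log n}$. For fully connected networks the coefficient is bounded independently of the depth and of all widths except the first (GELU) or the first two (SiLU, softplus). These exceptions are necessary, and the RLCT diverges with every width. The cause is that the posterior escapes to infinity, where the redundant units behave as ReLU units.
\end{abstract}

\section{Introduction}

Deep neural networks are usually built much larger than their task requires, and yet they generalize. In Bayesian learning this can be examined through the free energy $F_n$, the negative log marginal likelihood of a sample of size $n$, whose average increments give the generalization error $G_n$. Neural networks are singular models, so that BIC \cite{Schwarz} does not describe $F_n$. For an analytic model which realizes the data-generating distribution, singular learning theory \cite{Watanabe} gives
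\begin{equation}\label{eq:slt}
\EE[F_n]=nS+\lambda\log n+O(\log\log n),\qquad \EE[G_n]=\frac{\lambda}{n}+o(1/n),
\end{equation}
where $S$ is the entropy and $\lambda$ is the real log canonical threshold (RLCT). The RLCT has been computed or bounded for reduced rank regression \cite{AW1}, three-layer tanh networks \cite{AW2}, deep linear networks \cite{Aoyagi}, and three-layer networks with activations such as GELU and SiLU \cite{Kurumadani}. It is used for model selection \cite{Drton}, and its local version is estimated in trained networks \cite{Lau}.

Nagayasu and Watanabe \cite{NW} studied ReLU networks, which are not analytic. For bounded inputs they showed that the coefficient of $\log n$ is at most half the number of parameters of the data-generating network, whatever the size of the model. The bound has been carried over to convolutional networks with skip connections \cite{NW2} and to Gibbs posteriors \cite{WangYang}. Its proof uses the fact that a ReLU unit is exactly zero, or exactly linear, on an open set of parameters.

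A nonlinear analytic unit has neither property. One therefore expects that a GELU network obeys \eqref{eq:slt} and pays for its redundant units through the RLCT. However, \eqref{eq:slt} is proved for compact parameter sets. Compactification requires an analytic extension to infinity \cite{WeiLau}, which GELU does not have. Since Gaussian tails are light, the restriction may appear to be technical.

In this paper we show that it changes the leading coefficient. For GELU residual networks and transformers with a Gaussian prior, we prove for almost every data-generating network that
\[
\EE[F_n]=nS+\frac{d^*}{2}\log n+O\bigl(\sqrt{\log n}\bigr),
\]
where $d^*$ is the dimension of the data-generating family. The coefficient does not depend on the number of redundant units. In a residual network a single redundant unit already makes the RLCT larger than $d^*/2$, and the order $\sqrt{\log n}$ is attained when the first block is wide. For fully connected networks we prove a bound of the Nagayasu--Watanabe type, and we determine exactly which layers can be widened with the coefficient remaining bounded. There the ratio of the RLCT to the true coefficient can be arbitrarily large.

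The upper bounds adapt the essential parameter set of \cite{NW}, now placed at a distance from the origin which grows with $n$. The main tool for the lower bounds on wide networks is a volume estimate for one layer in the interior of a deep network, with explicit dependence on the size of the parameters.

Section 2 fixes the Bayesian framework, and Section 3 defines the networks and states the theorems. Section 4 contains the lemmas, from which Section 5 derives the theorems. Sections 6 and 7 give a discussion and the conclusion.

\section{Framework of Bayesian Learning Theory}

Let $q(x)$ be a probability density on $\RR^{H_0}$ which has bounded support and is bounded below by a positive constant on an open ball $\Omega$. We write $\|\cdot\|$ for the norm of $L^2(q)$, $\|\cdot\|_\infty$ for the supremum over the support, and $|\cdot|$ for the Euclidean norm. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The model and the data-generating distribution are
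\[
p(y|x,\theta)=\phi(y-f_\theta(x)),\qquad q(y|x)=\phi(y-f^*(x)),
\]
and $(X_i,Y_i)$, $1\le i\le n$, are independent with density $q(x)q(y|x)$. The prior $\Pi$ is an arbitrary nondegenerate Gaussian distribution, which does not depend on $n$.

The free energy is $F_n=-\log\int\prod_i p(Y_i|X_i,\theta)\,d\Pi$, and $S=-\EE[\log q(Y_1|X_1)]$. For a measurable set $A$ of parameters put
\[
Z_n(A)=\int_A\prod_{i=1}^n\frac{p(Y_i|X_i,\theta)}{q(Y_i|X_i)}\,d\Pi(\theta),
\]
and let $Z_n$ be its value on the whole space. The posterior probability of $A$ is $Z_n(A)/Z_n$. The generalization error $G_n$ is the Kullback--Leibler divergence from $q(y|x)$ to the posterior predictive distribution, averaged over $q(x)$. By the chain rule,
\begin{equation}\label{eq:sum}
\bar F_n:=\EE[F_n]-nS=-\EE[\log Z_n]=\sum_{j=0}^{n-1}\EE[G_j].
\end{equation}

Let $K(\theta)=\frac12\|f_\theta-f^*\|^2$. Suppose that $K$ is analytic, is not identically zero, and vanishes at a point with $|\theta|<R$. The RLCT $\lambda_R$ of this ball is characterized \cite[Chapter 7]{Watanabe} by
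\begin{equation}\label{eq:rlct}
\Vol\{\theta:\ |\theta|\le R,\ \|f_\theta-f^*\|\le\epsilon\}=\epsilon^{2\lambda_R+o(1)}\qquad(\epsilon\to0).
\end{equation}
It is the coefficient in \eqref{eq:slt} when the prior is truncated to the ball. We put $\lR=\inf_R\lambda_R$. This is the infimum of the local RLCT over all optimal parameters.

The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise stated they may depend on the networks, the prior, $q$ and other fixed data, but not on $n,\theta,R,B,\epsilon$. For $R\ge2$, a factor $R^C$ absorbs constant factors.

\section{Deep Neural Network}

\subsection{Deep neural networks as statistical models}

Let $\psi(z)=1/(1+e^{-z})$. We consider GELU $\sigma(z)=z\Phi(z)$ \cite{GELU}, SiLU $\sigma(z)=z\psi(z)$, and softplus $\sigma(z)=\log(1+e^z)$. Put $p=2$ for GELU and $p=1$ for the other two. In each case $\sigma^{(r)}$ is bounded for every $r\ge1$, and
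\begin{equation}\label{eq:tail}
|\sigma(z)-\max(z,0)|\le e^{-|z|^p/2},\qquad \sigma(z)-\sigma(-z)=z .
\end{equation}

\paragraph{Block networks.}
A \emph{block network} is a finite computational graph which computes $f_\theta(x)$ from $x$, $\theta$ and constants. The permitted operations are sums, products, GELU, softmax, and layer normalization with a positive stabilizing constant. Some subgraphs are marked as \emph{blocks}. The $k$th block is a map
\begin{equation}\label{eq:block}
u\longmapsto\sum_{j=1}^{H_k}a_j\,\sigma\bigl(w_j\cdot(u+\beta)+b_j\bigr),\qquad\sigma=\text{GELU},
\end{equation}
with vector parameters $a_j,w_j,\beta$ and scalar parameters $b_j$ which are used nowhere else. A block may be applied to several vectors $u$, for example to all tokens. The Vision Transformer \cite{ViT} and ConvNeXt \cite{ConvNeXt} with a scalar output are block networks. In them, $\beta$ is the bias of the layer normalization in front of the feed-forward layer.

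\paragraph{Residual networks.}
A \emph{residual network} has $\sigma=\text{GELU}$, $h^{(0)}=W^{(0)}x+c^{(0)}$, and
\[
z^{(k)}=W^{(k)}h^{(k-1)}+b^{(k)}\in\RR^{H_k},\qquad
h^{(k)}=h^{(k-1)}+V^{(k)}\sigma(z^{(k)})+c^{(k)}
\]
for $1\le k\le L$. Its output is a trainable affine function of $h^{(L)}$. Put $\beta^{(k)}=c^{(0)}+\dots+c^{(k-1)}$ for $1\le k\le L+1$. In these parameters it is a block network, whose $k$th block has input $u=h^{(k-1)}-\beta^{(k)}$. This change of parameters is linear and invertible, so the prior remains Gaussian and $\lR$ is unchanged.

\paragraph{Fully connected networks.}
A \emph{fully connected network} has any of the three activations, $h^{(0)}=x$, and
\[
z^{(k)}=W^{(k)}h^{(k-1)}+b^{(k)}\in\RR^{H_k},\qquad h^{(k)}=\sigma(z^{(k)}),\qquad f_\theta=z^{(L+1)},
\]
where $H_{L+1}=1$.

\medskip
All these networks are analytic in $(\theta,x)$. The chain rule gives the following property.
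\begin{itemize}
\item[(P)] For $R\ge2$, $|\theta|\le R$ and $x$ in a fixed bounded set, every node of the network and each of its derivatives of a fixed order is bounded by $R^C$.
\end{itemize}
The \emph{dimension} of a network is the maximal rank of the derivative of $\theta\mapsto f_\theta\in L^2(q)$, that is, the maximal rank of its Fisher information matrix. It corresponds to the functional dimension of \cite{Grigsby}.

\subsection{How the model realizes the data-generating network}

The data-generating function is $f^*=f^*_{\theta^*}$, where $f^*_{\theta'}$ is a smaller network of the same kind.

For block networks, the model is obtained by adding units to the blocks, so that $0\le H_k^*\le H_k$. The case $H_k^*=0$ covers redundant depth in a residual network. Indeed an empty block only adds a constant to the preceding bias, and does not change the dimension.

For fully connected networks put $k_0=2/p$. Thus $k_0=1$ for GELU, and $k_0=2$ for SiLU and softplus. We assume
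\begin{equation}\label{eq:cond}
k_0\le L^*\le L,\qquad H_k\ge H_k^*+1\ \ (1\le k\le L^*),\qquad H_k\ge2\ \ (L^*<k\le L).
\end{equation}
By \eqref{eq:tail}, a layer of two units can copy a scalar. Hence $L^*\ge k_0$ can always be arranged by appending such a layer.

In both cases $f^*$ is realized exactly at a finite parameter: redundant units get zero outgoing weights, and redundant fully connected layers copy the output. The RLCT describes the neighborhoods of the exact realizations. There are also approximate realizations far from the origin. A unit of \eqref{eq:block} with $w_j\approx-te_1$ and $\beta\approx te_1$ has output about $e^{-t^4/2}$, while the prior probability of this event is at least $e^{-Ct^2}$. So an output below $1/n$ costs only $O(\sqrt{\log n})$ in the free energy.

\subsection{Main Theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
Let the data-generating network be a block network of dimension $d^*$. Let the model be obtained from it by adding units, and let $d$ be the dimension of the model. For Lebesgue almost every $\theta^*$ the following hold.
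\begin{enumerate}
\item[(1)] The free energy satisfies
\[
\EE[F_n]=nS+\frac{d^*}{2}\log n+O\bigl(\sqrt{\log n}\bigr).
\]
\item[(2)] If $d>d^*$, then $\lR>d^*/2$, and the posterior probability of every bounded set tends to zero in probability. For a residual network, $d>d^*$ as soon as one unit is added.
\item[(3)] For a residual network with prior $N(0,v^2I)$ and $H_1\ge20(2d^*+1)^2$, and for all large $n$,
\[
\frac{c}{v^2}\sqrt{H_1\log n}\ \le\ \bar F_n-\frac{d^*}{2}\log n\ \le\ \frac{C}{v^2}\sqrt{(H_1+\dots+H_L)\log n},
\]
where $c,C>0$ depend only on the data-generating network and on $q(x)$.
\end{enumerate}
\end{theorem}

For fully connected networks define
\[
\lF=\frac12\sum_{k=1}^{L^*+1}H_k^*(\bar H_{k-1}+1),\qquad
\bar H_k=\begin{cases}H_k&(0\le k\le k_0),\\ H_k^*+1&(k_0<k\le L^*).\end{cases}
\]
This number does not depend on $L$, or on $H_k$ for $k>k_0$.

\begin{theorem}\label{thm:fc}
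Consider fully connected networks satisfying \eqref{eq:cond}, with any nonconstant $f^*$.
\begin{enumerate}
\item[(1)] For large $n$, \ $\EE[F_n]\le nS+\lF\log n+C(\log n)^{2/(2+p)}$.
\item[(2)] For every $1\le k\le L$, \ $\lR\ge\frac14\bigl\lfloor\sqrt{H_k/10}\bigr\rfloor$.
\item[(3)] If the prior covariance is at most $v^2I$, then for $1\le k\le k_0$,
\[
\liminf_{n\to\infty}\frac{\bar F_n}{\log n}\ge\frac14\bigl\lfloor cH_k^{p/4}\bigr\rfloor ,
\]
where $c>0$ depends only on $v$ and the support of $q(x)$.
\end{enumerate}
\end{theorem}

Thus, for bounded prior variances, the coefficient of $\log n$ stays bounded as $H_k\to\infty$ if and only if $pk>2$. The RLCT diverges for every $k$. The last theorem describes where the posterior goes: in each layer, all but a bounded number of units have diverging preactivations.

\begin{theorem}\label{thm:post}
Let $\lambda=d^*/2$ for a residual network with almost every $\theta^*$, or $\lambda=\lF$ in the setting of Theorem \ref{thm:fc}. Put $D=\lfloor4\lambda\rfloor+1$, and let $x_0\in\Omega$ satisfy $\nabla f^*(x_0)\ne0$. Consider the event that every hidden layer has fewer than $10D^2$ units with
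\[
|z_j^{(k)}(x_0)|\le\Bigl(\frac{\log n}{40D}\Bigr)^{1/p}.
\]
Its posterior probability tends to one in probability.
\end{theorem}

\section{Lemmas}

The first two lemmas reduce the free energy to prior probabilities. The first is the Jensen bound used in \cite{NW}. The second uses the square-root argument known from posterior consistency \cite{Walker}.

\begin{lemma}\label{lem:upper}
Let $W$ be a set depending on $n$, with $\Pi(W)>0$, on which $\|f_\theta-f^*\|\le C/\sqrt n$. Then $\bar F_n\le-\log\Pi(W)+O(1)$ and $1/Z_n=O_p(1/\Pi(W))$.
\end{lemma}

\begin{proof}
Put $g=f_\theta-f^*$ and $\xi_i=Y_i-f^*(X_i)$. The negative log likelihood ratio is $\ell_n(\theta)=\sum_i\bigl(g(X_i)^2/2-\xi_ig(X_i)\bigr)$. Hence $\EE|\ell_n(\theta)|\le n\|g\|^2/2+\sqrt n\|g\|$, which is bounded on $W$. Both claims follow from Jensen's inequality
\[
-\log Z_n\le-\log\Pi(W)+\frac1{\Pi(W)}\int_W\ell_n\,d\Pi .\qedhere
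\]
\end{proof}

\begin{lemma}\label{lem:lower}
There is $\gamma>0$ with the following property. Put
\[
\epsilon_n=n^{-1/2}(\log n)^\gamma,\qquad N_n=\{\theta:\ |\theta|\le\log n,\ \|f_\theta-f^*\|\le\epsilon_n\}.
\]
Then, for large $n$ and every measurable $A$,
\[
\EE\sqrt{Z_n(A)}\le\sqrt{\Pi(A\cap N_n)}+e^{-c(\log n)^2}.
\]
\end{lemma}

\begin{proof}
The square root is subadditive, and $\EE\sqrt{Z_n(A')}\le\sqrt{\EE Z_n(A')}=\sqrt{\Pi(A')}$ for every $A'$. This handles $A\cap N_n$ and the Gaussian tail $\{|\theta|>\log n\}$.

Divide the remaining parameters into at most $n^C$ pieces of diameter at most $n^{-3}$. Fix a piece $A'$ and $\theta_0\in A'$, and put $g=f_{\theta_0}-f^*$, so that $\|g\|>\epsilon_n$. By (P), $\|f_\theta-f_{\theta_0}\|_\infty\le n^{-2}$ on $A'$, and $\|g\|_\infty\le M:=(\log n)^{C_0}$ for a constant $C_0$. On $A'$ the density $p(y|x,\theta)$ is at most
\[
\bar p(y|x)=\sup_{|t|\le n^{-2}}\phi(y-f_{\theta_0}(x)-t),\qquad\text{and}\qquad\int\bar p\,dy\le1+n^{-2}.
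\]
Write $p_0=p(y|x,\theta_0)$. From $\sqrt{\bar p}\le\sqrt{p_0}+\sqrt{\bar p-p_0}$ and the Cauchy--Schwarz inequality,
\[
\int\sqrt{\bar p(y|x)q(y|x)}\,dy\le e^{-g(x)^2/8}+\frac1n\le1-\frac{g(x)^2}{16M^2}+\frac1n .
\]
By independence, $\EE\sqrt{Z_n(A')}\le\exp\bigl(1-n\epsilon_n^2/(16M^2)\bigr)$. Take $\gamma=C_0+1$ and sum over the pieces.
\end{proof}

We use two consequences. First, Jensen's inequality gives
\begin{equation}\label{eq:lower}
\bar F_n\ge-2\log\EE\sqrt{Z_n}\ge-2\log\Bigl(\sqrt{\Pi(N_n)}+e^{-c(\log n)^2}\Bigr).
\end{equation}
Second, let $W$ be as in Lemma \ref{lem:upper} with $\Pi(W)\ge n^{-\lambda-o(1)}$, and let $\lambda'>\lambda$. By Markov's inequality,
\begin{equation}\label{eq:post}
\Pi(A_n\cap N_n)\le n^{-\lambda'+o(1)}\quad\Longrightarrow\quad Z_n(A_n)/Z_n\to0\ \text{ in probability}.
\end{equation}

\begin{lemma}\label{lem:interp}
Fix $x_0\in\Omega$, an integer $D\ge0$, and $\eta>0$. If $R\ge2$, $|\theta|\le R$ and $\|f_\theta-f^*\|\le\epsilon\le1$, then all $x$-derivatives of $f_\theta-f^*$ of order at most $D$ are bounded at $x_0$ by $R^C\epsilon^{1-\eta}$.
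\end{lemma}

\begin{proof}
Put $g=f_\theta-f^*$ and take an integer $M>D$. Let $\rho\le\rho_0\le1$, where the ball of radius $\rho_0$ about $x_0$ lies in $\Omega$. On the ball of radius $\rho$, $g$ differs from its Taylor polynomial of degree $M-1$ by at most $R^C\rho^M$. Rescale to the unit ball and use the equivalence of norms on polynomials. For $|\alpha|\le D$ this gives
\[
\rho^{|\alpha|}|\partial^\alpha g(x_0)|\le C\rho^{-H_0/2}\epsilon+R^C\rho^M .
\]
Choose $\rho=\rho_0\epsilon^{1/M}$ and $M\ge(D+H_0/2)/\eta$.
\end{proof}

The second part of the next lemma is a weighted form of Rissanen's almost-everywhere lower bound \cite{Rissanen}.

\begin{lemma}\label{lem:generic}
Let $A_1,A_2,\dots$ be measurable sets of model parameters which do not depend on $\theta^*$. For almost every $\theta^*$ the following hold.
\begin{enumerate}
\item[(1)] $\Vol\{\theta':|\theta'-\theta^*|\le1,\ \|f^*_{\theta'}-f^*\|\le\epsilon\}\ge c\,\epsilon^{d^*}$ for $0<\epsilon\le1$.
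\item[(2)] $\Pi\{\theta\in A_j:\|f_\theta-f^*\|\le2^{-j}\}\le j^2\,2^{-jd^*}\,\Pi(A_j)$ for all large $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By analyticity, the derivative of $\theta'\mapsto f^*_{\theta'}$ has rank $d^*$ on an open set of full measure. At a point of this set, let $P$ be the orthogonal projection onto the image of the derivative. On a small neighborhood $O$, the map $u=Pf^*_{\theta'}$ is a submersion, so it is part of a coordinate system $(u,u')$. The derivatives of $u$ and of $f^*_{\theta'}$ have the same rank, and hence the same kernel. Thus $f^*_{\theta'}$ is locally a smooth function of $u$ alone, which proves (1).

Since $P$ is a contraction, $\Vol\{\theta'\in O:\|f^*_{\theta'}-g\|\le\epsilon\}\le C\epsilon^{d^*}$ for every $g\in L^2(q)$. By Fubini's theorem, the integral over $\theta^*\in O$ of the left side of (2) is at most $C2^{-jd^*}\Pi(A_j)$. So the $j$th inequality fails on a subset of $O$ of volume at most $C/j^2$. The Borel--Cantelli lemma and a countable cover by such neighborhoods give (2).
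\end{proof}

Put $j(n)=\lfloor\log_2(1/\epsilon_n)\rfloor$. For large $n$ we have $\frac12\log n\le j(n)\le\log n$, and (2) gives
\begin{equation}\label{eq:generic}
\Pi(A_{j(n)}\cap N_n)\le n^{-d^*/2}(\log n)^C\,\Pi(A_{j(n)}).
\end{equation}

\begin{lemma}\label{lem:act}
For each $r\ge1$ there is $C_r$ such that $\int_{-B}^B|\sigma^{(r)}(z)|^{-1/2}dz\le C_re^{B^p}$ for all $B>0$.
\end{lemma}

\begin{proof}
It suffices to show that the real zeros of $\sigma^{(r)}$ are simple and that $|\sigma^{(r)}(z)|\ge ce^{-|z|^p}$ for large $|z|$.

\emph{GELU.} Here $\sigma''=(2-z^2)\phi$. For $r\ge2$, $\sigma^{(r)}$ is $\phi$ times a polynomial of degree $r$. Rolle's theorem, with the zeros at $\pm\infty$ included, shows inductively that this polynomial has $r$ distinct real roots. The function $\sigma'=\Phi+z\phi$ is negative at $-\sqrt2$ and positive at $\sqrt2$, so it has no multiple zero. It tends to $1$ at $+\infty$ and is asymptotic to $z\phi(z)$ at $-\infty$.

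\emph{Softplus.} Here $\sigma^{(r)}=\psi^{(r-1)}=Q_r(\psi)$, where $Q_1(s)=s$ and $Q_{r+1}=s(1-s)Q_r'$. By Rolle's theorem, $Q_r$ has degree $r$ and $r$ distinct roots in $[0,1]$. Both properties follow.

\emph{SiLU.} Here $\sigma^{(r)}=zQ_{r+1}(\psi)+rQ_r(\psi)$. For large $|z|$ the first term has order $|z|e^{-|z|}$ and dominates, except that $\sigma'\to1$ at $+\infty$. Next write $\sigma^{(r)}=z^{1-r}g'$ with $g=z^rQ_r(\psi)$. Up to a constant, $g$ is a product of factors $z$ and $\psi-\rho$ with $\rho\in[0,1]$, and
\[
(\log|\psi-\rho|)''=-\psi'\,\frac{(\psi-\rho)^2+\rho(1-\rho)}{(\psi-\rho)^2}<0 .
\]
Hence $(g'/g)'<0$ where $g\ne0$, and the zeros of $g'$ there are simple. A zero of $g$ other than $0$ is simple, so it is not a zero of $g'$. At $0$ the order of $g$ is $r$ or $r+1$, so the order of $\sigma^{(r)}$ is at most one.
\end{proof}

The next lemma shows that a layer with many unsaturated units is expensive, whatever the other layers do.

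\begin{lemma}\label{lem:wide}
Consider a residual or fully connected network, and let $x_0\in\Omega$ satisfy $\nabla f^*(x_0)\ne0$. Fix $1\le k\le L$ and an integer $D\ge1$, and put $m=10D^2$. For $R\ge2$, $B>0$ and $0<\epsilon\le1$, let $\Theta$ be the set of $\theta$ such that
\[
|\theta|\le R,\qquad\|f_\theta-f^*\|\le\epsilon,\qquad|z_j^{(k)}(x_0)|\le B\ \text{ for at least $m$ indices $j$}.
\]
Then $\Vol(\Theta)\le R^C\bigl(\epsilon^{D/2}+e^{mB^p}\epsilon^D\bigr)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a line.} Restrict all functions to the line $x=x_0+s\nabla f^*(x_0)$, and write $Jg=(g'(0),\dots,g^{(D)}(0))$ for the derivatives in $s$. By Lemma \ref{lem:interp},
\begin{equation}\label{eq:jet}
|Jf_\theta-Jf^*|\le R^C\epsilon^{3/4}\qquad(\theta\in\Theta).
\end{equation}
If the right side exceeds $|(f^*)'(0)|/2$, then $\epsilon\ge R^{-C}$, and the claim follows from the volume of the ball. So we may assume $|f_\theta'(0)|\ge c$ on $\Theta$. Write
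\begin{equation}\label{eq:split}
f_\theta=G(y),\qquad y=y^0+\mu+\sum_ja_j\sigma(z_j),\qquad z_j=w_j\cdot h+b_j,
\end{equation}
where $h=h^{(k-1)}$. In the residual case $y=h^{(k)}$, $y^0=h$ and $\mu=c^{(k)}$. In the fully connected case $y=z^{(k+1)}$, $y^0=0$ and $\mu=b^{(k+1)}$. The function $h$ depends only on earlier parameters and $G$ only on later ones. The derivatives of $G$ of each fixed positive order are bounded by $R^C$.

We have $f_\theta'(0)=\nabla G(y(0))\cdot y'(0)$ and $|y'(0)|\le R^C|h'(0)|$. Hence there are coordinates $i,l$ with
\[
|\partial_iG(y(0))|\ge R^{-C},\qquad|h_l'(0)|\ge R^{-C}.
\]
By a finite union bound we may fix $i$, $l$, and a set $I$ of $m$ units with $|z_j(0)|\le B$. Let $M$ be the $D\times m$ matrix with columns $J\sigma(z_j)$, $j\in I$. Put $s_{\min}=\min_{|\xi|=1}|\xi^{T}M|$ and $\tau=\epsilon^{1/4}$.

\emph{Step 2: the part where $s_{\min}\ge\tau$.} Replace the coordinate $\mu_i$ by $y_i(0)$. This change has Jacobian one, and $|y_i(0)|\le R^C$. Fix all coordinates except the vector $\alpha\in\RR^m$ of $i$th entries of the $a_j$, $j\in I$. Then $G$, $M$, $y(0)$ and the functions $y_{i'}$ for $i'\ne i$ are fixed, and $Jy_i$ equals $M\alpha$ plus a fixed vector. By the chain rule,
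\[
f_\theta^{(r)}(0)=\partial_iG(y(0))\,y_i^{(r)}(0)+P_r\bigl(y_i'(0),\dots,y_i^{(r-1)}(0)\bigr),
\]
where $P_r$ is a fixed polynomial whose coefficients and arguments are bounded by $R^C$. Induction on $r$ and \eqref{eq:jet} show that any two admissible values $\alpha,\tilde\alpha$ satisfy $|M(\alpha-\tilde\alpha)|\le R^C\epsilon^{3/4}$. The admissible $\alpha$ therefore have volume at most $R^C(\epsilon^{3/4}/\tau)^D$. After integrating the other coordinates, this part of $\Theta$ has volume at most $R^C\epsilon^{D/2}$.

\emph{Step 3: the part where $s_{\min}<\tau$.} Take a $\tau$-net of the unit sphere of $\RR^D$ with at most $(3/\tau)^D$ points. Some $\xi$ in the net satisfies
\begin{equation}\label{eq:small}
|\xi\cdot J\sigma(z_j)|\le R^C\tau\qquad\text{for all }j\in I .
\end{equation}
Fix $\xi$ and the earlier parameters. The $m$ conditions then concern disjoint groups of variables $(w_j,b_j)$, so we estimate one group and omit $j$. Replace $(b,w_l)$ by $(z_0,z_1)=(z(0),z'(0))$. The Jacobian factor is $|h_l'(0)|^{-1}\le R^C$, and $|z_1|\le R^C$. We have $z(s)=z_0+\zeta(s)+z_1\chi(s)$, where
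\[
\chi=\frac{h_l-h_l(0)}{h_l'(0)}=s+O(s^2),\qquad
\zeta=\sum_{l'\ne l}w_{l'}\bigl(h_{l'}-h_{l'}(0)-h_{l'}'(0)\chi\bigr)=O(s^2).
\]
Neither function depends on $z_0$ or $z_1$. Taylor expansion of $\sigma$ about $z_0+\zeta(s)$ gives
\[
\xi\cdot J\sigma(z)=\sum_{r=0}^D(\xi\cdot\Gamma_r)\,z_1^r,\qquad
\Gamma_r=\frac1{r!}J\bigl[\chi^r\sigma^{(r)}(z_0+\zeta)\bigr].
\]
For $r\ge1$, the first $r-1$ entries of $\Gamma_r$ vanish and its $r$th entry is $\sigma^{(r)}(z_0)$. So the matrix $(\Gamma_1,\dots,\Gamma_D)$ is triangular, with entries bounded by $R^C$ and determinant $\pi(z_0)=\prod_{r=1}^D\sigma^{(r)}(z_0)$. Hence some coefficient of the polynomial in $z_1$ has modulus at least $R^{-C}|\pi(z_0)|$.

The Remez inequality \cite{BE} states that $\sup_T|Q|\le(4|T|/|E|)^D\sup_E|Q|$ for a polynomial $Q$ of degree at most $D$, an interval $T$, and a measurable set $E\subset T$ of positive length. Apply it with $T=[-R^C,R^C]\supset[-1,1]$. The set of $z_1$ satisfying \eqref{eq:small} has length at most
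\[
R^C\min\bigl\{1,(\tau/|\pi(z_0)|)^{1/D}\bigr\}\le R^C(\tau/|\pi(z_0)|)^{1/(2D)} .
\]
By H\"older's inequality and Lemma \ref{lem:act}, $\int_{-B}^B|\pi(z_0)|^{-1/(2D)}dz_0\le Ce^{B^p}$. Each unit of $I$ thus contributes a factor at most $R^Ce^{B^p}\tau^{1/(2D)}$. Integrate the remaining parameters and sum over the net. This part of $\Theta$ has volume at most
\[
R^Ce^{mB^p}\tau^{m/(2D)-D}=R^Ce^{mB^p}\epsilon^D .\qedhere
\]
\end{proof}

Put $B_n=(\log n/(40D))^{1/p}$. Let $U_n(k,D)$ be the set of $\theta$ for which at least $10D^2$ units of layer $k$ satisfy $|z_j^{(k)}(x_0)|\le B_n$. We have $e^{mB_n^p}=n^{D/4}$, and the prior density is bounded. So Lemma \ref{lem:wide} with $R=\log n$ and $\epsilon=\epsilon_n$ gives
\begin{equation}\label{eq:unsat}
\Pi\bigl(U_n(k,D)\cap N_n\bigr)\le n^{-D/4+o(1)}.
\end{equation}

Finally we construct the essential parameter sets.

\begin{lemma}\label{lem:WEblock}
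In the setting of Theorem \ref{thm:main}, let $H=\max(1,\sum_kH_k)$, the sum being over the blocks. For almost every $\theta^*$ and all large $n$, there is a set $W_E$ with $\Vol(W_E)\ge cn^{-d^*/2}$ on which
\[
\|f_\theta-f^*\|\le2/\sqrt n,\qquad|\theta|^2\le C_*\sqrt{H\log n}.
\]
The constant $C_*$ depends only on the data-generating network.
\end{lemma}

\begin{proof}
Put $t=(8\log n/H)^{1/4}$ and $t'=\sqrt H\,t$, so that $tt'=\sqrt{8\log n}$. Let $\theta'$ range over the set of Lemma \ref{lem:generic}(1) with $\epsilon=n^{-1/2}$. In each block, modify $\theta'$ by
\[
\beta\mapsto\beta+t'e_1,\qquad b_j\mapsto b_j-t'\,w_j\cdot e_1\quad(j\le H_k^*).
\]
Let the parameters of each added unit range over
\[
|w_j+te_1|\le1,\qquad|b_j|\le1,\qquad|a_j|\le1 .
\]
This defines $W_E$. The modification preserves volume, which gives the volume bound. The norm bound follows from $t'^2=Ht^2=\sqrt{8H\log n}$. For a residual network, returning from the $\beta^{(k)}$ to the $c^{(k)}$ preserves volume and increases the norm by a factor of at most two.

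The modification does not change the original units as functions of the block input $u$. For $u$ in a fixed bounded set and large $n$, an added unit has preactivation $-tt'+O(t)\le-\sqrt{2\log n}$. By \eqref{eq:tail} it contributes at most $1/n$. All operations are locally Lipschitz and $\theta'$ stays bounded. Induction along the graph therefore gives $\|f_\theta-f^*_{\theta'}\|_\infty\le C/n$.
\end{proof}

\begin{lemma}\label{lem:WEfc}
In the setting of Theorem \ref{thm:fc}, put $t=(4\log n)^{1/(2+p)}$. For large $n$ there is a set $W_E$ with $\Vol(W_E)\ge n^{-\lF}t^{-C}$ on which $\|f_\theta-f^*\|\le2/\sqrt n$ and $|\theta|\le Ct$.
\end{lemma}

\begin{proof}
In every hidden layer, select one unit as an \emph{amplifier}. In layer $k\le L^*$ select $H_k^*$ further units as \emph{copies}, and in layer $k>L^*$ select one further unit as a \emph{carrier}. The remaining hidden units are \emph{spare}. Let $g_k$ be the output of the $k$th amplifier, and let $g_0=1$. Put $t_k=t$ for $k\le k_0+1$ and $t_k=1$ otherwise. Define a reference parameter $\hat\theta$ as follows, with all unlisted entries zero.
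\begin{itemize}
\item The copies have the data-generating weights and biases.
\item The $k$th amplifier has preactivation $t_kg_{k-1}$. A spare unit of layer $k>k_0$ has preactivation $-t_kg_{k-1}$.
\item If $L=L^*$, the output unit reads $f^*$ from the last copies.
\item If $L>L^*$, the first carrier has preactivation $t_{L^*+1}g_{L^*}+f^*$, with $f^*$ read from the last copies. The preactivation of each later carrier is the output of the previous one. The network output is the last carrier minus the last amplifier.
\end{itemize}
Then $|\hat\theta|=O(t)$. By \eqref{eq:tail}, $g_k=(1+o(1))\,t^{\min(k,k_0+1)}$, and $t^{k_0+1}=(4\log n)^{1/p}$. In layers $k>k_0$, the amplifiers and carriers therefore have preactivation $(1+o(1))(4\log n)^{1/p}$, and the spare units have preactivation $-(1+o(1))(4\log n)^{1/p}$. This holds uniformly on the support of $q(x)$. By (P), there is a constant $M\ge2$ such that it remains true on the cube $\mathcal Q$ of half-side $t^{-M}$ about $\hat\theta$.

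In layers $k>k_0$, delete the spare units, and replace $\sigma$ by the identity in the amplifiers and carriers. Call the resulting function $\tilde f_\theta$. By \eqref{eq:tail}, $\|f_\theta-\tilde f_\theta\|_\infty\le t^C/n$ on $\mathcal Q$. Layer $k\le L^*$ of the reduced network has $\bar H_k$ units.

Let the \emph{readout} be the output unit if $L=L^*$, and the first carrier otherwise. Call a parameter \emph{essential} if it is a bias or an incoming weight, in the reduced network, of a copy or of the readout. There are $2\lF$ essential parameters.

Fix all other parameters within $t^{-2M}$ of their reference values. We claim that some value of the essential parameters, within $O(t^{1-2M})$ of the reference, gives $\tilde f_\theta=f^*$. Keep the copies at their reference values, so that they ignore all other hidden units. If $L=L^*$, do the same for the readout. If $L>L^*$, the reduced network is affine after layer $L^*$:
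\[
\tilde f_\theta=\alpha z_c+\alpha'z_g+\alpha'',\qquad(\alpha,\alpha',\alpha'')=(1,-1,0)+O(t^{-2M}).
\]
Here $z_c$ and $z_g$ are the preactivations of the carrier and the amplifier of layer $L^*+1$. Choose $z_c=(f^*-\alpha'z_g-\alpha'')/\alpha$. This is an affine form in the outputs of layer $L^*$, and its coefficients are within $O(t^{1-2M})$ of the reference. The claim follows.

Define $W_E$ by letting the other parameters vary as above, and letting the essential ones vary within $n^{-1/2}t^{-C_1}$ of the value just found. Then $W_E\subset\mathcal Q$ for large $n$, and $W_E$ has the stated volume. The map $\theta\mapsto\tilde f_\theta(x)$ is $t^C$-Lipschitz on $\mathcal Q$. So $\|\tilde f_\theta-f^*\|_\infty\le n^{-1/2}$ on $W_E$ if $C_1$ is large enough.
\end{proof}

\section{Proof of Main Theorem}

Put $\Lambda=2(1+\sup|x|)$, the supremum being over the support of $q(x)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
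On the set of Lemma \ref{lem:WEblock}, the prior density is at least $e^{-C\sqrt{\log n}}$. Hence
\begin{equation}\label{eq:mass}
\Pi(W_E)\ge n^{-d^*/2}e^{-C\sqrt{\log n}},
\end{equation}
and Lemma \ref{lem:upper} gives the upper bound. Taking every $A_j$ in \eqref{eq:generic} to be the whole space and using \eqref{eq:lower}, we get $\bar F_n\ge\frac{d^*}{2}\log n-C\log\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Put $N=d^*+1\le d$. At some parameter, $N$ of the functions $\partial f_\theta/\partial\theta_i$ are linearly independent. They are analytic in $x$, so they are linearly independent on $\Omega$. Hence there are $x_1,\dots,x_N\in\Omega$ such that the map
\[
\Psi(\theta)=(f_\theta(x_1),\dots,f_\theta(x_N))
\]
has an $N\times N$ Jacobian minor $\Delta(\theta)$ which is not identically zero. These choices do not depend on $\theta^*$.

We first bound the order of vanishing of $\Delta$ on the whole parameter space, by the standard argument for Noetherian functions (compare \cite{GK}). Consider the $\RR$-algebra generated by the coordinates of $\theta$ and by the following functions of $\theta$ at the inputs $x_1,\dots,x_N$: all node values, $\Phi(z)$ and $\phi(z)$ for each GELU argument $z$, and the reciprocal of the denominator of each normalization. It is finitely generated and contains $\Delta$. By induction along the graph, it is closed under partial differentiation. The ideals generated by the derivatives of $\Delta$ of order at most $r$ increase with $r$. By the Hilbert basis theorem they stabilize at some $r=\nu\ge1$. If all derivatives of order at most $\nu$ vanished at a point, then all derivatives would vanish there, and $\Delta$ would be zero.

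So near every point, some directional derivative of $\Delta$ of order at most $\nu$ is bounded away from zero. If $|g^{(r)}|\ge c$ on an interval and $r\ge1$, then $\{|g|<\tau\}$ has length at most $C_r(\tau/c)^{1/r}$ \cite{CCW}. Fubini's theorem and compactness give
\begin{equation}\label{eq:sublevel}
\Vol\{|\theta|\le R,\ |\Delta(\theta)|<\tau\}\le C_R\,\tau^{1/\nu}\qquad(0<\tau\le1),
\end{equation}
with $\nu$ independent of $R$.

Fix an integer $R\ge2$. For the rest of this argument, constants may depend on $R$. Put $\eta=1/(6N)$, $\epsilon=2^{-j}$ and $\tau=\epsilon^\eta$. We split the set in \eqref{eq:rlct} according to the size of $\Delta$.

For the part where $|\Delta|<\tau$, apply Lemma \ref{lem:generic}(2) to the sets in \eqref{eq:sublevel}. On the ball, $\Pi$ is comparable to Lebesgue measure. So for almost every $\theta^*$ and large $j$, this part has volume at most $Cj^2\epsilon^{d^*+\eta/\nu}$.

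For the part where $|\Delta|\ge\tau$, fix all coordinates except the $N$ used in the minor. At each point of this part, the derivative of $\Psi$ in these coordinates has smallest singular value at least $c\tau$. Cover the slice by $C\tau^{-N}$ cubes of side $c'\tau$, with $c'$ small. The second derivatives of $\Psi$ are bounded, so on each cube which meets this part,
\[
|\Psi(\theta)-\Psi(\tilde\theta)|\ge\tfrac12c\tau|\theta-\tilde\theta| .
\]
By Lemma \ref{lem:interp}, the admissible points in one cube form a set of diameter at most $C\epsilon^{1-\eta}/\tau$. This part therefore has volume at most $C\epsilon^{N(1-\eta)}\tau^{-2N}=C\epsilon^{d^*+1/2}$.

For almost every $\theta^*$, these bounds hold for all integers $R\ge2$ at once. By \eqref{eq:rlct},
\[
\lR\ge\lambda':=\frac{d^*}{2}+\frac{\eta}{2\nu}>\frac{d^*}{2}.
\]
They also give $\Pi(\{|\theta|\le R\}\cap N_n)\le n^{-\lambda'+o(1)}$. By \eqref{eq:post} and \eqref{eq:mass}, the posterior probability of the ball tends to zero.

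It remains to show that $d>d^*$ for a residual network with an added unit. Choose a data-generating parameter of rank $d^*$ with nonconstant $f^*$, and let $T$ be the image of the derivative there. Extend it to the model by giving the added units zero outgoing weights and arbitrary $(w,b)$. If $d=d^*$, the image of the derivative of the model is again $T$. In the notation \eqref{eq:split} for a block with an added unit, $T$ then contains $\partial_iG(y)\,\sigma(w\cdot h+b)$ for all $i,w,b$. Here $G$, $y$ and $h$ do not depend on $(w,b)$.

Since $f^*$ is nonconstant, there are $i,l$ with $\partial_iG(y)\not\equiv0$ and $h_l$ nonconstant. Differentiate $r$ times in $w_l$ at $w=0$, choosing $b$ with $\sigma^{(r)}(b)\ne0$. This shows that $\partial_iG(y)\,h_l^r\in T$ for every $r$. These functions are linearly independent, which contradicts $\dim T<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
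By Lemmas \ref{lem:upper} and \ref{lem:WEblock},
\[
\bar F_n\le\frac{d^*}{2}\log n+\frac{C_*}{2v^2}\sqrt{H\log n}+O(1),
\]
which gives the upper bound.

For almost every $\theta^*$ the function $f^*$ is nonconstant, so there is $x_0\in\Omega$ with $\nabla f^*(x_0)\ne0$. Put $D=2d^*+1$. By \eqref{eq:unsat},
\[
\Pi\bigl(U_n(1,D)\cap N_n\bigr)\le n^{-d^*/2-1/4+o(1)}.
\]
Outside $U_n(1,D)$, more than $H_1-10D^2\ge H_1/2$ units of the first block satisfy $|z_j^{(1)}(x_0)|>B_n$. Hence $|z^{(1)}(x_0)|^2\ge H_1\log n/(80D)$. On the other hand $|z^{(1)}(x_0)|\le\Lambda\max(1,|\theta|^2)$. So for large $n$, outside $U_n(1,D)$,
\[
|\theta|^2\ge\kappa\sqrt{\log n},\qquad\kappa=\Lambda^{-1}\sqrt{H_1/(80D)} .
\]
Apply \eqref{eq:generic} with $A_j=\{|\theta|^2\ge\kappa\sqrt j\}$, which does not depend on $\theta^*$. Since $\int e^{|\theta|^2/(4v^2)}d\Pi<\infty$, we have $\Pi(A_j)\le Ce^{-\kappa\sqrt j/(4v^2)}$. Altogether,
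\[
\Pi(N_n)\le n^{-d^*/2}(\log n)^C\exp\Bigl(-\frac{\kappa}{4v^2}\sqrt{\tfrac12\log n}\Bigr),
\]
and \eqref{eq:lower} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fc}]
(1) The set of Lemma \ref{lem:WEfc} has $\Pi(W_E)\ge n^{-\lF}e^{-Ct^2}$, where $t^2=(4\log n)^{2/(2+p)}$. Apply Lemma \ref{lem:upper}.

(2) Since $f^*$ is analytic and nonconstant, there is $x_0\in\Omega$ with $\nabla f^*(x_0)\ne0$. Put $D=\lfloor\sqrt{H_k/10}\rfloor$; we may assume $D\ge1$. For fixed $R$, all preactivations at $x_0$ are bounded by some $B$. By Lemma \ref{lem:wide}, the volume in \eqref{eq:rlct} is $O(\epsilon^{D/2})$. Hence $\lambda_R\ge D/4$ for every $R$.

(3) Put $c=1/(9\Lambda\max(v,1))$ and $D=\lfloor cH_k^{p/4}\rfloor$. Since $\bar F_n\ge0$, we may assume $D\ge1$. Let $R^2=v^2D\log n$. As $\int e^{|\theta|^2/(4v^2)}d\Pi<\infty$, we have $\Pi(|\theta|>R)\le Cn^{-D/4}$.

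Suppose $|\theta|\le R$. From $|\sigma(z)|\le|z|+1$ we obtain, for large $n$,
\[
|z^{(k)}(x_0)|\le(1+|x_0|)R^k+O(R^{k-1})\le\Lambda R^k .
\]
So at least $H_k/2\ge10D^2$ units satisfy $|z_j^{(k)}(x_0)|\le B:=\Lambda R^k\sqrt{2/H_k}$. Because $pk\le2$,
\[
B^p\le2\Lambda^2v^2D\,H_k^{-p/2}\log n\le\frac{\log n}{40D}.
\]
Thus the ball $|\theta|\le R$ is contained in $U_n(k,D)$. By \eqref{eq:unsat}, $\Pi(N_n)\le n^{-D/4+o(1)}$, and \eqref{eq:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Lemma \ref{lem:WEblock} or Lemma \ref{lem:WEfc} gives $\Pi(W_E)\ge n^{-\lambda-o(1)}$. Since $D/4>\lambda$, \eqref{eq:post} and \eqref{eq:unsat} show that the posterior probability of $U_n(k,D)$ tends to zero for each of the finitely many $k$.
\end{proof}

\section{Discussion}

We comment on three aspects of the results.

\subsection{Role of Compactness}

The theorems do not contradict \cite{Watanabe}. For a prior truncated to a ball, or a posterior localized near a given parameter as in \cite{Lau}, the RLCT of that region remains the asymptotic coefficient. What fails is the exchange of the limits $n\to\infty$ and $R\to\infty$.

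Truncation also has little effect on the upper bound at moderate sample sizes. Give a block network with $P$ parameters the uniform prior on $[-R,R]^P$. The set of Lemma \ref{lem:WEblock} lies in this cube as long as $\log n\le cR^4$. Lemma \ref{lem:upper} holds for any prior, so
\[
\bar F_n\le\frac{d^*}{2}\log n+P\log(2R)+C\qquad\bigl(n_0\le n\le e^{cR^4}\bigr),
\]
with $c,C,n_0$ independent of $R$. Thus, for large $R$, a bound with the smaller coefficient holds up to a sample size exponential in $R^4$.

\subsection{Special Property of ReLU Function}

The ReLU bound of \cite{NW} comes from units which are exactly zero or exactly linear. An analytic unit imitates this to accuracy $1/n$ once its preactivation has size $(\log n)^{1/p}$. A product of $k$ Gaussian parameters reaches this size at a cost of order $(\log n)^{2/(pk)}$. The heavy tails of deep units behind this estimate were studied in \cite{Vlad}. The cost is $o(\log n)$ exactly when $pk>2$, and Theorem \ref{thm:fc}(3) shows that no other mechanism keeps the coefficient bounded when $pk\le2$. In a block \eqref{eq:block} the product $w_j\cdot\beta$ is always available, which is why no layer is exceptional in Theorem \ref{thm:main}.

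The amplifiers of Lemma \ref{lem:WEfc} have very large outputs that hardly depend on the input, and they act as biases for later layers. Activations of this kind have been observed in language models \cite{Sun}. Our results concern the posterior, and we make no claim about gradient training.

\subsection{Generalization Error}

By \eqref{eq:sum}, Theorem \ref{thm:main}(1) determines the cumulative generalization error up to $O(\sqrt{\log n})$. In particular,
\[
\liminf_{n\to\infty}n\EE[G_n]\le\frac{d^*}{2}\le\limsup_{n\to\infty}n\EE[G_n].
\]
So the formula $\EE[G_n]=\lR/n+o(1/n)$ is false in the situation of Theorem \ref{thm:main}(2). If $n\EE[G_n]$ converges, its limit is $d^*/2$. We have not proved this convergence. We have also not determined the exact coefficient of $\log n$ for fully connected networks. As in \cite{NW}, the architecture is fixed while $n\to\infty$.

\section{Conclusion}

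We analyzed overparametrized networks with analytic activations under Gaussian priors. For GELU block networks and almost every data-generating network, the coefficient of $\log n$ in the free energy is half the dimension of the data-generating family. For fully connected networks it is bounded independently of the depth and of all widths beyond the first one or two. The RLCT can be larger, in the fully connected case by an arbitrary factor, because the posterior leaves every bounded set and saturates the redundant units. The benign effect of overparametrization found for ReLU networks therefore extends to these smooth activations.

\end{document}
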